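# The Limits of Ridge Regularization for Causal Learning: A Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much better than ridge regression any method can learn a causal model from confounded observations. Vankadara et al. (2022) derived the limiting causal risk of ridge regression for isotropic covariates and characterized its best penalty. We prove a finite-sample lower bound for all estimators and all covariances. Under either standard formulation of independent causal mechanisms, and every formulation in between, ridge regression with $n+24$ samples has at most twice the excess causal risk of the best estimator with $n$ samples. One penalty achieves this for all intervention distributions. The factor $2$ is sharp under both formulations, and some extra samples are necessary. Among power-law confounding profiles, no constant factor holds outside this range. For isotropic covariates, the sharp asymptotic factor is $6\sqrt3-9\approx1.39$. Finally, the known benefit of regularization over interpolation depends on the covariance. We give an example in which the min-norm interpolator matches the best ridge estimator exactly when the confounding strength is at most $1/2$.

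## 1 Introduction

We consider the task of predicting a target $y\in\mathbb R$ after an intervention on covariates $x\in\mathbb R^d$, using only observational samples. When a hidden variable influences both, the regression vector differs from the causal one. Janzing (2019) proposed to counter this error with the penalties that counter overfitting. Vankadara et al. (2022) analyzed this proposal for ridge regression with isotropic covariates and $d/n\to\gamma$. Under the principle of independent causal mechanisms (ICM), they showed that the best causal penalty exceeds the best statistical one, and that it strictly improves on min-norm interpolation.

These results compare ridge estimators with each other. A method designed for confounding might do far better, especially if it knows the covariance. In this work we ask: *by how much can any estimator improve on the optimally tuned ridge estimator?*

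### 1.1 Motivation and Related Work

**Ridge regression is optimal against one source of error.** Without confounding, ridge regression is the Bayes estimator for an isotropic Gaussian prior (see Dicker, 2016; Dobriban and Wager, 2018). With confounding and infinitely many samples, Janzing (2019, Theorem 2) gives an analogous Bayesian justification in the model of Janzing and Schölkopf (2018). He leaves aside the combination of confounding and finite samples. In that case the Bayes estimator is in general no longer a ridge estimator, and we know of no earlier bound on the loss.

**Comparing estimators on every instance.** Constant-factor comparisons with ridge regression are known for principal component regression (Dhillon et al., 2013) and gradient methods (Ali et al., 2019; Wu et al., 2025). Priors that are functions of the covariance appear in Richards et al. (2021). None of these works involves confounding. The fixed-point equation we use is standard. It describes ridge regression up to error terms (Cheng and Montanari, 2024), and min-norm interpolation exactly under a determinantal design (Dereziński et al., 2020). To obtain a sharp constant for every covariance, we replace error terms by a constant shift of the sample size.

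**Can overfitting be benign under the ICM?** Statistical benign overfitting is typically driven by slowly decaying spectra (Bartlett et al., 2020), which an isotropic analysis does not cover. Tsuda and Imaizumi (2023) prove consistency of the min-norm interpolator under endogeneity, for an error projected onto instruments. We consider the full causal risk when confounding does not vanish.

### 1.2 Our Contributions

- **A lower bound for all estimators (Section 3.1).** We determine the optimal causal risk for every covariance, up to a shift of three samples.
- **Ridge regression loses at most a factor of two (Section 3.2).** The bound has no error term and no condition on the dimension, the spectrum or the noise level.
- **Benign causal overfitting under the ICM (Section 4).** For eigenvalues $1/i$ and confounding strength at most $1/2$, the benefit of ridge regularization vanishes. The same example attains the factor $2$.
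- **The factor and its scope are sharp (Section 5).** The factor is also $2$ under the second formulation of the ICM. It is infinite for power laws outside our range, and $6\sqrt3-9$ in the isotropic model.

## 2 Problem Setup

We use the structural equations of Vankadara et al. (2022),
$$z\sim\mathcal N(0,I_l),\qquad x=Mz,\qquad y=x^T\beta+z^T\alpha+\varepsilon,$$
with independent centered Gaussian noise $\varepsilon$ and $\Sigma=MM^T\succ0$. The confounding parameter is $\Gamma=\Sigma^{-1}M\alpha$. Observations satisfy
$$x\sim\mathcal N(0,\Sigma),\qquad y\mid x\sim\mathcal N\big(x^T(\beta+\Gamma),\sigma^2\big).$$
Here $\sigma^2>0$ accounts for $\varepsilon$ and for the component of $\alpha$ in $\ker M$, which we hold fixed. We choose coordinates in which $\Sigma=\operatorname{diag}(s_1,\dots,s_d)$.

### 2.1 The Confounding Profile

We express the ICM by drawing the mechanisms independently:
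$$\beta\sim\mathcal N(0,I_d),\qquad \Gamma\sim\mathcal N(0,g(\Sigma)).$$
The unit variance of $\beta$ only fixes the scale of $y$. We call $g:(0,\infty)\to[0,\infty)$ the *confounding profile*, and write $q(s)=sg(s)$ and $q_i=q(s_i)$. Two profiles are standard.

- **$g(s)=\theta$.** Here $\Gamma$ is rotationally invariant, as in Vankadara et al. (2022). Their confounding strength $\langle\Gamma,\beta+\Gamma\rangle/\|\beta+\Gamma\|^2$ converges to $\zeta=\theta/(1+\theta)$ as $d\to\infty$.
- **$g(s)=\theta/s$.** This results from $\alpha\sim\mathcal N(0,\theta I_l)$, as in Janzing and Schölkopf (2018), Janzing (2019) and Rendsburg et al. (2022).

We call a profile **balanced** if $g$ is nonincreasing and $q$ is nondecreasing. This includes $\theta s^{-p}$ for $0\le p\le1$ and all sums of such profiles.

**Causal risk.** Let $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^n$ collect $n$ independent observations. If interventions set $x$ to a fresh random value with second moment $T\succeq0$, the excess causal risk of an estimator is $\mathbb E\|\hat\beta-\beta\|_T^2$. The expectation covers the data and the mechanisms. With $\hat\beta_\lambda=(X^TX+n\lambda I)^{-1}X^TY$, define
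$$R_n^T(\lambda)=\mathbb E\|\hat\beta_\lambda-\beta\|_T^2,\qquad \mathrm{Ridge}_n^T=\inf_{\lambda>0}R_n^T(\lambda),\qquad \mathrm{Opt}_n^T=\inf_{\hat\beta}\mathbb E\|\hat\beta-\beta\|_T^2 .$$
The last infimum runs over all estimators, which may depend on $\Sigma$, $g$, $\sigma^2$ and $T$. Predictors that are nonlinear in $x$ do no better, because the posterior mean of $x^T\beta$ is linear in $x$.

The min-norm interpolator is $\hat\beta_0=X^+Y$. We omit the superscript when $T=\Sigma$, which is the choice of Vankadara et al. (2022). The null estimator then has risk $\operatorname{tr}\Sigma$.

## 3 Causal Risk of Optimal and Ridge Estimators

The proofs for this section are in Appendix B. They rest on the resolvent inequalities of Appendix A.

### 3.1 A Lower Bound for All Estimators

For $m>0$, let $t_m>0$ be the unique solution of
$$\frac{\sigma^2}{t}+\sum_{j=1}^d\frac{s_j+q_j}{s_j+q_j+t}=m,\qquad\text{and set}\qquad \mathcal L_m^T=\sum_{i=1}^dT_{ii}\,\frac{q_i+t_m}{s_i+q_i+t_m}. \tag{1}$$

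**Theorem 1 (Optimal Causal Risk).** *For every profile and all $n,d,\Sigma,\sigma^2,T$, we have $\mathrm{Opt}_n^T\ge\mathcal L_{n+3}^T$. If $n>3$, then also $\mathrm{Opt}_n^T\le\mathcal L_{n-3}^T$.*

In direction $i$, the signal $s_i$ competes with two kinds of noise. The confounding term $q_i$ persists at every sample size. The sampling term $t_m$ is common to all directions and vanishes as $m\to\infty$.

### 3.2 Ridge Regression Nearly Attains the Bound

The following theorem is our main result.

**Theorem 2 (No Estimator Beats Ridge by More Than a Factor of Two).** *For every balanced profile and all $n,d,\Sigma,\sigma^2$, there is a $\lambda>0$ such that*
$$\mathrm{Opt}_n^T\ \ge\ \tfrac12\,R_{n+24}^T(\lambda)\qquad\text{for all }T\succeq0 .$$

The penalty is explicit. Redefine $q$ to be constant beyond $\max_i s_i$, which keeps the profile balanced and leaves the model unchanged. Let $\kappa$ be the eigenvalue level at which signal equals total noise. Then
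$$\kappa=q(\kappa)+t_{n+3},\qquad \lambda=\frac{\kappa}{n+24}\Big(n+15-\sum_j\frac{s_j}{s_j+\kappa}\Big). \tag{2}$$

The difficulty is that confounding in directions that ridge regression suppresses acts as noise for the directions that it keeps. The optimal estimator can remove much of this noise. We show that the penalty (2) is large enough to absorb it.

## 4 Benign Causal Overfitting under the ICM

For $\Sigma=I$, Vankadara et al. (2022, Section 4) show that regularization has a non-vanishing benefit whenever $\zeta>0$. This conclusion does not extend to general covariances, even under their formulation of the ICM. The proof is in Appendix C.

**Theorem 3 (Interpolation Can Match Optimal Regularization).** *Fix $\zeta\in(0,1)$ and $g\equiv\theta=\zeta/(1-\zeta)$. Let $d=\lceil n\log n\rceil$, $s_i=1/i$ and $\sigma^2=\operatorname{tr}\Sigma$. As $n\to\infty$,*
$$\frac{R_n(0)}{\operatorname{tr}\Sigma}\to\theta,\qquad \frac{\mathrm{Ridge}_n}{\operatorname{tr}\Sigma}\to\min\{1,\theta\},\qquad \frac{\mathrm{Opt}_n}{\operatorname{tr}\Sigma}\to\frac{\theta}{1+\theta}.$$
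*Moreover, $\mathrm{Ridge}_N\ge\min\{1,\theta\}(\operatorname{tr}\Sigma-2\pi)$ for every sample size $N$.*

The noise being interpolated has the same variance as the causal effect $x^T\beta$. There are three regimes.

- For $\zeta<1/2$, the interpolator beats the null estimator, and no penalty improves on it in the limit.
- For $\zeta=1/2$, ridge regression has twice the optimal risk, however many samples it receives. The factor in Theorem 2 is therefore sharp.
- For $\zeta>1/2$, the interpolator is worse than the null estimator, and ridge regression asymptotically only matches the null estimator.

The variance is spread evenly over many scales of eigenvalues, and a penalty produces partial shrinkage on only boundedly many of them. Ridge regression thus essentially keeps or discards each direction, whereas the optimal estimator shrinks by $1-\zeta$.

## 5 On the Optimal Factor

In this section we ask whether the other formulation of the ICM gives a better factor, whether the hypotheses of Theorem 2 are needed, and what happens for isotropic covariates. The proofs are in Appendix D.

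**Theorem 4 (Sharpness of the Comparison).** *Let $g(s)=\theta s^{-p}$.*

1. *For $p=1$, there are models with $d=n\to\infty$ such that $\liminf\mathrm{Ridge}_N/\mathrm{Opt}_n\ge2$ whenever $N/n\to1$.*
2. *For $p=1$ and $n=d=2$, the ratio $\mathrm{Ridge}_n^T/\mathrm{Opt}_n^T$ is unbounded over $\Sigma,\sigma^2,T$.*
3. *For $p>1$, every even $d\le n$ and every $N$, the ratio $\mathrm{Ridge}_N/\mathrm{Opt}_n$ is unbounded over $\theta,\Sigma,\sigma^2$.*
4. *For $p<0$, the ratio $\inf_N\mathrm{Ridge}_N/\mathrm{Opt}_n$ is unbounded over $\theta,\Sigma,\sigma^2$ and $n=d$.*

Part 2 shows that Theorem 2 fails for every constant factor if the extra samples are removed. By parts 3 and 4, the two standard formulations of the ICM are the endpoints of the range of exponents in which ridge regression is competitive.

Parts 1 and 3 share a mechanism. Covariates of low variance carry little causal effect but reveal the confounder. The optimal estimator adjusts for them and then discards their coefficients. Ridge regression cannot do both.

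**The isotropic model.** Let $\Sigma=I$ and $d/n\to\gamma$. Rescale $y$ so that $\mathbb E\|\beta+\Gamma\|^2=1$, and keep $\sigma^2$ fixed in these units. Vankadara et al. (2022, Section 3.1) show that the excess causal risk of $\hat\beta_\lambda$ converges to
$$\mathcal E_\lambda=\zeta+\lambda^2m'(-\lambda)-2\zeta\lambda m(-\lambda)+\sigma^2\gamma\big(m(-\lambda)-\lambda m'(-\lambda)\big), \tag{3}$$
where $m$ is the Stieltjes transform of the Marchenko–Pastur law. The optimal statistical penalty is $\lambda_S=\sigma^2\gamma$.

**Theorem 5 (The Sharp Factor for Isotropic Covariates).** *Let $\zeta\in(0,1)$. The optimal risk converges to*
$$\mathcal E^*=(1-\zeta)-(1-\zeta)^2\big(1-\lambda_Sm(-\lambda_S)\big),$$
*and $\inf_\lambda\mathcal E_\lambda>\mathcal E^*$. Furthermore,*
$$\sup_{\gamma,\sigma^2>0}\frac{\inf_{\lambda>0}\mathcal E_\lambda}{\mathcal E^*}=\begin{cases}\dfrac1{1-\zeta},&\zeta\le1/4,\\[2mm] \dfrac{3\sqrt\zeta-1}{\zeta(1+\sqrt\zeta)},&\zeta\ge1/4.\end{cases}$$
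*The largest value is $6\sqrt3-9$, attained at $\zeta=1/3$.*

In this model the optimal estimator keeps the statistical penalty and multiplies the result by $1-\zeta$.

## 6 Discussion

Under a balanced profile, a specialized deconfounding method can gain at most a factor of two over tuned ridge regression, up to 24 samples. Larger gains require other structure. One example is confounding concentrated on the leading principal components, as in spectral deconfounding (Ćevid et al., 2020).

Our comparison concerns Gaussian models and risks averaged over the mechanisms. Like the optimal penalty of Vankadara et al. (2022), the penalty (2) depends on the model, and we do not address its estimation. We have not optimized the number 24 or determined the best factor for a fixed exponent $0<p<1$.

## Appendix A. Resolvent Inequalities

Let $w,w_1,\dots,w_d$ be independent $\mathcal N(0,I_N)$ vectors, and let $\mu,c_1,\dots,c_d>0$. Define
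$$G=\Big(\mu I+\sum_jc_jw_jw_j^T\Big)^{-1},\quad a=w^TGw,\quad h_j=c_jw_j^TGw_j,\quad \Phi(x)=\mu x+\sum_j\frac{c_jx}{1+c_jx}.$$
On $[0,\infty)$, the function $\Phi$ is strictly increasing and concave, and $x\Phi(x)$ is convex.

Call a positive $C^1$ function $\Omega$ on positive definite matrices *$K$-stable* if $H\preceq H'\preceq\tau H$ implies $\tau^{-K}\le\Omega(H')/\Omega(H)\le\tau^K$.

The next proof uses Gaussian integration by parts and invariance under rotations, both standard in random matrix theory (Pastur and Shcherbina, 2011).

**Lemma 6 (Fixed-Point Inequalities).**

- (a) $\Phi(\mathbb Ea)\le N+2$.
- (b) *If $s>0$, $x\ge0$ and $\Phi(x)\le N-3$, then $\mathbb E(1+sa)^{-1}\le(1+sx)^{-1}$.*
- (c) *If $\Omega$ is $K$-stable, then $\Phi\big(\mathbb E[\Omega(G)\operatorname{tr}G]/\mathbb E\Omega(G)\big)\ge N-1-2K$.*

*Proof.* Put $\xi_j=w^TGw_j$ and $\phi_j=c_j/(1+c_ja)\le1/a$. The definition of $G$ gives
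$$\sum_jh_j+\mu\operatorname{tr}G=N,\qquad \sum_jc_j\xi_j^2+\mu\|Gw\|^2=a. \tag{4}$$

Let $\partial_j=w\cdot\nabla_{w_j}-w_j\cdot\nabla_w$. This operator generates rotations of the pair $(w,w_j)$, which preserve its law. Hence $\mathbb E\,\partial_jF=0$ whenever $F$ and $\nabla F$ grow polynomially, as all functions below do. Differentiation gives
$$\partial_jG=-c_jG(ww_j^T+w_jw^T)G,\qquad \partial_ja=-2(1+c_ja)\xi_j,$$
$$\partial_j\xi_j=a-(1+c_ja)h_j/c_j-c_j\xi_j^2,\qquad \partial_j(\phi_j\xi_j)=a\phi_j-h_j+c_j\phi_j\xi_j^2 .$$

Let $\omega=\Omega(G)f(a)$ with $\Omega$ being $K$-stable, and set
$$\delta=\sum_jc_j\phi_j\xi_j^2,\qquad \eta=\sum_j\phi_j\xi_j\,\partial_j\log\Omega(G).$$
Summing $\mathbb E\,\partial_j(\omega\phi_j\xi_j)=0$ over $j$ yields
$$\mathbb E\Big[\omega\Big(\sum_j(a\phi_j-h_j)+\delta+\eta\Big)\Big]=2\,\mathbb E\Big[\Omega f'(a)\sum_jc_j\xi_j^2\Big].$$
Integration by parts in $w$ yields $\mathbb E[\omega(a-\operatorname{tr}G)]=2\,\mathbb E[\Omega f'(a)\|Gw\|^2]$. Adding $\mu$ times this identity and using (4), we obtain
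$$\mathbb E\big[\omega\,(\Phi(a)-N+\delta+\eta)\big]=2\,\mathbb E[\Omega\,af'(a)]. \tag{5}$$

By (4), $0\le\delta\le1$. We claim that $|\eta|\le2K$. The quantity $-\eta$ is the derivative of $\log\Omega$ at $G$ in the direction $G^{1/2}(uv^T+vu^T)G^{1/2}$, where
$$u=G^{1/2}w,\qquad v=G^{1/2}\sum_jc_j\phi_j\xi_jw_j .$$
The matrix with columns $\sqrt{c_j}\,G^{1/2}w_j$ is a contraction. So $\|v\|^2\le\sum_jc_j\phi_j^2\xi_j^2\le1/a$, while $\|u\|^2=a$. The positive and negative parts of $uv^T+vu^T$ therefore have norms summing to $2\|u\|\|v\|\le2$. Stability bounds the absolute derivative of $\log\Omega$ in any direction $0\preceq V\preceq\rho G$ by $K\rho$. Applying this to the two parts proves the claim.

For (a), take $\Omega=1$ and $f(a)=a$. Then (5) gives $\mathbb E[a\Phi(a)]\le(N+2)\mathbb Ea$, and we apply Jensen's inequality to $x\Phi(x)$.

For (b), take $\Omega=1$ and $f(a)=(1+sa)^{-1}$, so that $af'\ge-f$. Then $\mathbb E[f\Phi(a)]\ge(N-3)\mathbb Ef$. By concavity, $\bar a=\mathbb E[fa]/\mathbb Ef$ satisfies $\Phi(\bar a)\ge N-3$, so $\bar a\ge x$. Finally, $\mathbb Ef=(1+s\bar a)^{-1}$.

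For (c), take $f=1$. Use concavity in the same way, together with $\mathbb E[a\mid G]=\operatorname{tr}G$. ∎

Let $G_i$ be $G$ with the $i$th summand omitted, and let $a_i=w_i^TG_iw_i$. Then
$$Gw_i=\frac{G_iw_i}{1+c_ia_i},\qquad h_i=\frac{c_ia_i}{1+c_ia_i}.$$
Omitting a summand lowers $\Phi$ by an amount in $[0,1]$. Applying (a) and (b) to $G_i$ therefore gives
$$\Phi(\mathbb Ea_i)\le N+3. \tag{6}$$
Together with Jensen's inequality, it also gives
$$\mathbb Eh_i\le\frac{c_ix}{1+c_ix}\ \text{ if }\Phi(x)\ge N+3,\qquad \mathbb Eh_i\ge\frac{c_ix}{1+c_ix}\ \text{ if }\Phi(x)\le N-3. \tag{7}$$

The second lemma bounds how much direction $j$ contaminates direction $i$.

**Lemma 7 (Cross Terms).** *Suppose that $\kappa>0$, $\Phi(1/\kappa)\le N-9$ and $\mu>12\kappa$. Then for $i\ne j$,*
$$\mathbb E(w_i^TGw_j)^2\le\frac{\mathbb E\|Gw_i\|^2}{(1+c_j/\kappa)^2(1-12\kappa/\mu)}.$$

*Proof.* Let $J=G_j$, and let $H$ be $G$ with both summands $i$ and $j$ omitted. Set
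$$v=Jw_i,\qquad D=1+c_ja_j,\qquad \omega=\|v\|^2D^{-2},\qquad m_k=\mathbb E[\|v\|^2D^{-k}].$$

*Step 1: reduction to $m_0,m_1,m_2$.* The Sherman–Morrison formula gives
$$w_i^TGw_j=\frac{v^Tw_j}{D},\qquad Gw_i=v-\frac{c_j(w_j^Tv)}{D}Jw_j .$$
Let $\mathbb E_j$ denote expectation over $w_j$. In an eigenbasis of $J$, the matrix $\mathbb E_j[w_jw_j^TD^{-k}]$ is diagonal. Its entries are at most $\mathbb E_jD^{-k}$ by Chebyshev's association inequality, since $D^{-k}$ decreases in each squared coordinate of $w_j$. With $\|J\|\le1/\mu$, this gives
$$\mathbb E(w_i^TGw_j)^2\le m_2,\qquad \mathbb E\|Gw_i\|^2\ge m_0-\frac{2c_j}{\mu}m_1. \tag{8}$$

*Step 2: a stable weight.* We have
$$\omega=\|Hw_i\|^2\,(1+c_iw_i^THw_i)^{-2}\,\big(1+c_jw_j^T(H^{-1}+c_iw_iw_i^T)^{-1}w_j\big)^{-2}.$$
Let $\Omega(H)$ be its expectation over $w_i,w_j$. This function is $C^1$ and depends only on the eigenvalues of $H$. If $H\preceq H'\preceq\tau H$, the ordered eigenvalues obey the same inequalities, so we may take both matrices to be diagonal. Replacing $H$ by $H'$ then multiplies the first factor by a number in $[1,\tau^2]$, and each other factor by a number in $[\tau^{-2},1]$. Thus $\Omega$ is $4$-stable.

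The function $\Phi$ associated with $H$ is at most that of $G$. Lemma 6(c) therefore gives $\mathbb E[\omega\operatorname{tr}H]\ge\mathbb E\omega/\kappa$.

*Step 3: comparing the moments.* Integration by parts in $w_j$, together with $\|Jw_j\|^2\le a_j/\mu$, gives
$$\mathbb E[\omega a_j]=\mathbb E[\omega\operatorname{tr}J]-4\,\mathbb E\big[\omega\,c_j\|Jw_j\|^2/D\big]\ge\mathbb E[\omega(\operatorname{tr}J-4/\mu)].$$
Since $\operatorname{tr}J\ge\operatorname{tr}H-1/\mu$, Step 2 yields $\mathbb E[\omega a_j]\ge(1/\kappa-5/\mu)\mathbb E\omega$. Equivalently,
$$m_1\ge Bm_2,\qquad B=1+c_j(1/\kappa-5/\mu).$$
By Cauchy–Schwarz, $m_1^2\le m_0m_2$. Hence $m_1\le m_0/B$ and $m_2\le m_0/B^2$. Inserting these bounds into (8) gives
$$\mathbb E(w_i^TGw_j)^2\le\frac{\mathbb E\|Gw_i\|^2}{B(B-2c_j/\mu)}.$$
The denominator is at least $(1+c_j/\kappa)^2(1-5\kappa/\mu)(1-7\kappa/\mu)$, and the product of the last two factors is at least $1-12\kappa/\mu$. ∎

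## Appendix B. Proofs for Section 3

From now on, $\sqrt{s_j}\,w_j$ denotes the $j$th column of $X$.

**Proof of Theorem 1.** Use Appendix A with $N=n$, $\mu=\sigma^2$ and $c_j=s_j+q_j$. Then $\Phi(1/t_m)=m$.

Given $X$, the pair $(\beta,Y)$ is Gaussian with $\operatorname{Cov}(Y\mid X)=G^{-1}$. The posterior mean is optimal, and the posterior covariance of $\beta$ is $I-X^TGX$. Its $(i,j)$ entry is odd in $w_i$ for $j\ne i$, and so has mean zero. Its diagonal entries are $1-(s_i/c_i)h_i$. Therefore
$$\mathrm{Opt}_n^T=\sum_iT_{ii}\Big(1-\frac{s_i}{c_i}\,\mathbb Eh_i\Big), \tag{9}$$
and both bounds follow from (7). ∎

**The error of ridge regression.** For ridge regression on $N$ samples, use Appendix A with $\mu=N\lambda$ and $c_j=s_j$. Then $\hat\beta_{\lambda,i}=\sqrt{s_i}\,w_i^TGY$, so $e_i=\mathbb E[(\hat\beta_{\lambda,i}-\beta_i)^2\mid X]$ equals
$$e_i=(1-h_i)^2+g(s_i)h_i^2+s_i\sum_{j\ne i}(s_j+q_j)(w_i^TGw_j)^2+s_i\sigma^2\|Gw_i\|^2. \tag{10}$$
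Expanding $G=GG^{-1}G$ gives
$$h_i-h_i^2=s_i\sum_{j\ne i}s_j(w_i^TGw_j)^2+s_i\mu\|Gw_i\|^2. \tag{11}$$
Hence
$$e_i=1-h_i+g(s_i)h_i^2+s_i\Big[\sum_{j\ne i}q_j(w_i^TGw_j)^2-(\mu-\sigma^2)\|Gw_i\|^2\Big]. \tag{12}$$

Changing the signs of $(w_i,\beta_i,\Gamma_i)$ preserves the joint law and flips only the $i$th coordinate of the error. Thus $R_N^T(\lambda)=\sum_iT_{ii}\mathbb Ee_i$.

**Proof of Theorem 2.** Let $N=n+24$ and $t=t_{n+3}$. The two monotonicity conditions make $q$ continuous. After the modification preceding (2), the function $(q(s)+t)/s$ decreases strictly from $\infty$ to $0$. So $\kappa$ exists and is unique, and $\kappa\ge t$. Put
$$u_j=\frac{s_j}{s_j+\kappa},\qquad b_j=\frac{s_j+q_j}{s_j+q_j+t},\qquad \mu=N\lambda=\kappa\Big(N-9-\sum_ju_j\Big).$$

*Step 1: the penalty covers the suppressed confounding.* Write $\bar q=q(\kappa)=\kappa-t$. Then
$$b_j-u_j=\frac{s_j\bar q+q_j\kappa}{(s_j+q_j+t)(s_j+\kappa)}.$$
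The inequality $\kappa(b_j-u_j)\ge q_j(1-u_j)^2$ is therefore equivalent to
$$s_j\bar q\,(s_j+\kappa)\ge q_j\kappa\,(q_j-\bar q).$$
If $s_j\le\kappa$, this holds because $q_j\le\bar q$. If $s_j>\kappa$, it holds because monotonicity of $g$ gives $q_j\kappa\le s_j\bar q$, and hence also $0\le q_j-\bar q\le s_j$. By (1),
$$\mu=12\kappa+\frac{\kappa\sigma^2}{t}+\kappa\sum_j(b_j-u_j)\ \ge\ 12\kappa+\sigma^2+\sum_jq_j(1-u_j)^2. \tag{13}$$

*Step 2: the bracket in (12) has nonpositive mean.* We have $\Phi(1/\kappa)=N-9$ and $\mu>12\kappa$. Lemma 7 and (13) give
$$\sum_{j\ne i}q_j\,\mathbb E(w_i^TGw_j)^2\le\frac{\mu-12\kappa-\sigma^2}{1-12\kappa/\mu}\,\mathbb E\|Gw_i\|^2\le(\mu-\sigma^2)\,\mathbb E\|Gw_i\|^2 .$$

*Step 3: the remaining terms.* By (7), $\mathbb E(1-h_i)\le1-u_i$. Next, $\Phi(2/\kappa)\ge\Phi(1/\kappa)+\mu/\kappa\ge N+3$, so (6) gives $\mathbb Ea_i\le2/\kappa$. Since $x^2/(1+x)^2\le x/(2+x)$ and the right side is concave,
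$$\mathbb Eh_i^2\le\frac{s_i\mathbb Ea_i}{2+s_i\mathbb Ea_i}\le u_i .$$
Consequently $\mathbb Ee_i\le(\kappa+q_i)/(s_i+\kappa)$.

*Step 4: comparison with the lower bound.* Let $\nu_i=q_i+t$. The function $q(s)+t$ is nondecreasing, its ratio to $s$ is decreasing, and it fixes $\kappa$. So $\nu_i$ lies between $s_i$ and $\kappa$. The inequality $(\nu_i-s_i)(\nu_i-\kappa)\le0$ rearranges to the second inequality in
$$\mathbb Ee_i\le\frac{\kappa+\nu_i}{s_i+\kappa}\le\frac{2\nu_i}{s_i+\nu_i}.$$
Summing with weights $T_{ii}$ gives $R_N^T(\lambda)\le2\mathcal L_{n+3}^T\le2\,\mathrm{Opt}_n^T$. ∎

## Appendix C. Proof of Theorem 3

Write $\ell=\operatorname{tr}\Sigma\sim\log n$.

**The optimal risk.** With $t=t_m$,
$$\mathcal L_m=\zeta\ell+(1-\zeta)\sum_i\frac{s_it}{(1+\theta)s_i+t}.$$
The sum is nonnegative and at most $\sum_it/(1+ti)\le\log(1+td)$. By (1), $t_{n-3}\le(2+\theta)\ell/(n-3)$. Theorem 1 now gives $\mathrm{Opt}_n=\zeta\ell+O(\log\log n)$.

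**The lower bound for ridge regression.** Fix any $N$ and $\mu>0$, and write $\bar h_i=\mathbb Eh_i$. Choose $\kappa$ with $\Phi(1/\kappa)=N+3$, and let $u_i=1/(1+\kappa i)$. By (7),
$$\bar h_i\le u_i,\qquad\sum_i(u_i-\bar h_i)\le6 .$$
For $N<3$, the second bound follows directly from $\sum_iu_i\le N+3$.

We have $\bar h_i(1-\bar h_i)\le u_i(1-u_i)+(u_i-\bar h_i)$. Comparison with an integral and Cauchy–Schwarz give
$$\sum_i\frac{\sqrt{\bar h_i(1-\bar h_i)}}{i}\le\int_0^\infty\frac{\sqrt\kappa\,dx}{\sqrt x\,(1+\kappa x)}+\Big(6\sum_i i^{-2}\Big)^{1/2}\le2\pi. \tag{14}$$
By (10) and Jensen's inequality,
$$\mathbb Ee_i\ge\min\{1,\theta\}\big(1-2\bar h_i(1-\bar h_i)\big)\ge\min\{1,\theta\}\Big(1-\sqrt{\bar h_i(1-\bar h_i)}\Big).$$
Hence $\mathrm{Ridge}_N\ge\min\{1,\theta\}(\ell-2\pi)$.

**The interpolator.** Let $N=n$ be large. The matrices $G$ and $G_i$ then exist almost surely at $\mu=0$. By (11) and (12),
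$$R_n(\lambda)\le\theta\ell+(1-\theta)\sum_is_i(1-\bar h_i)+\sigma^2V,\qquad V=\sum_is_i^2\,\mathbb E\|Gw_i\|^2, \tag{15}$$
with equality at $\lambda=0$. We bound the last two terms for all sufficiently small $\mu\ge0$. The bounds on $\bar h_i$ extend to $\mu=0$ by bounded convergence.

For $x=(n-4)/\ell$ and small $\mu$, we have $\Phi(x)\le(\mu+\ell)x\le n-3$. Thus (7) gives
$$0\le\sum_is_i(1-\bar h_i)\le\sum_i\frac1{i+x}\le\log(1+d/x)=O(\log\log n).$$

Next, $s_i\|Gw_i\|^2\le\|G_i\|\,h_i(1-h_i)$. By Cauchy–Schwarz, Jensen's inequality and (14),
$$V\le2\pi\max_i\big(\mathbb E\|G_i\|^2\big)^{1/2}.$$
To bound the right side, we use Halko et al. (2011, Proposition 10.4). It states that an $n\times m$ standard Gaussian matrix $W$ with $m\ge n+4$ satisfies
$$\mathbb P\Big(\|W^+\|\ge\frac{e\sqrt m}{m-n+1}\,\tau\Big)\le\tau^{-(m-n+1)}\qquad(\tau\ge1).$$
In particular, $m\|(WW^T)^{-1}\|$ is bounded in $L^2$, uniformly over $m\ge2n\ge8$.

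Consider the index blocks $(2^bn,2^{b+1}n]$ for $1\le b\le B=\lfloor\log_2(d/n)\rfloor-1$. Let $W_b$ collect the vectors $w_j$ of block $b$, and set $\rho_b=2^{b+1}n\|(W_bW_b^T)^{-1}\|$. Each block not containing $i$ contributes at least $\rho_b^{-1}I$ to $G_i^{-1}$. The inequality between harmonic and arithmetic means gives
$$\|G_i\|\le(B-1)^{-2}\sum_b\rho_b .$$
Therefore $V=O(1/B)\to0$.

Now (15) shows that $R_n(0)/\ell\to\theta$ and $\limsup\mathrm{Ridge}_n/\ell\le\theta$. Letting $\lambda\to\infty$ gives $\mathrm{Ridge}_n\le\ell$, which completes the proof. ∎

## Appendix D. Proofs for Section 5

**Proof of Theorem 4.** If $n\ge d$, then $h_i\to1$ in (9) as $\sigma\to0$. Hence
$$\mathrm{Opt}_n^T\to\sum_iT_{ii}\frac{q_i}{s_i+q_i}. \tag{16}$$
In each construction we choose $\sigma>0$ last and sufficiently small.

For parts 1 and 2, take $\theta=1$, so that $q\equiv1$. Since $s_1Gw_1=h_1G_1w_1/a_1$, equation (10) gives
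$$s_1e_1\ge s_1(1-h_1)^2+(1+\tau)h_1^2\ge\frac{s_1(1+\tau)}{s_1+1+\tau},\qquad \tau=\sum_{j>1}\frac{(w_1^TG_1w_j)^2}{a_1^2}. \tag{17}$$

*Part 1.* Let $d=n$, $s_1=n$, and $s_j=\epsilon=n^{-2}$ for $j>1$. By (16), $\mathrm{Opt}_n\le1+1/n$. Consider any sequence of penalties. Passing to subsequences, there are two cases.

If $\mu\le\epsilon n^{5/4}$, then $x=(N-4)/(2\epsilon n^{5/4})$ satisfies $\Phi(x)\le\mu x+1+n\epsilon x\le N-3$. By (7), $\mathbb Eh_j\ge cn^{-1/4}$ for $j>1$ and some constant $c>0$. By (10), the risk is at least $\sum_{j>1}(\mathbb Eh_j)^2\to\infty$.

If $\mu>\epsilon n^{5/4}$, let $W=[w_2,\dots,w_n]$. Since $\|W\|^2=O_P(n)$, we have $\|\mu G_1-I\|\to0$ in probability. Therefore
$$\sqrt\tau=\frac{\|W^Tw_1\|+o_P(n)}{\|w_1\|^2+o_P(n)}\to1$$
in probability. By (17) and Fatou's lemma, the lower limit of the risk is at least $2$.

*Part 2.* Let $\Sigma=\operatorname{diag}(1/\epsilon,\epsilon)$ and $T=\operatorname{diag}(1/\epsilon,1)$, with $\epsilon\to0$. By (16), $\mathrm{Opt}_2^T\le2$. Again consider any sequence of penalties and pass to subsequences.

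Suppose that $\mu/\epsilon$ stays bounded. We have $a_2\ge\|Pw_2\|^2/\mu$, where $P$ projects onto $w_1^\perp$. So $\mathbb Eh_2^2$ stays bounded away from zero, and $\mathbb Ee_2\ge\mathbb Eh_2^2/\epsilon\to\infty$.

Suppose instead that $\mu/\epsilon\to\infty$. Then $\tau\to(w_1^Tw_2)^2/\|w_1\|^4$, whose mean $\mathbb E\|w_1\|^{-2}$ is infinite in dimension two. By (17) and Fatou's lemma, $s_1\mathbb Ee_1\to\infty$.

*Part 3.* Let $d=2k$, $\Sigma=\operatorname{diag}(I_k,\epsilon I_k)$ and $\theta=\epsilon^{p-1}$. Then $q=\theta$ on the first block and $q=1$ on the second. By (16), $\mathrm{Opt}_n\le k(\theta+\epsilon)$, which tends to $0$ with $\epsilon$.

Write $W=X\Sigma^{-1/2}=[W_1,W_2]$ and $\Delta=\Sigma^{1/2}(\hat\beta_\lambda-\beta)$, and let $E$ be the noise vector. The first $k$ normal equations read
$$W_1^TW\Delta+\mu\Delta_{1:k}=-\mu\beta_{1:k}+W_1^T(W\Sigma^{1/2}\Gamma+E).$$
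The left side has norm at most $(\|W\|^2+\mu)\|\Delta\|$. Given $X$, the right side has second moment at least $\mu^2k+F$, where $F=\|W_1^TW_2\|_F^2$. By Cauchy–Schwarz,
$$R_N(\lambda)\ge\mathbb E\,\frac{\mu^2k+F}{(\mu+\|W\|^2)^2}\ge\mathbb E\Big(\frac1k+\frac{\|W\|^4}{F}\Big)^{-1}>0 .$$
The last bound depends on neither $\lambda$ nor $\epsilon$.

*Part 4.* Let $\theta>1$, $\epsilon=\theta^{2/p}<1$ and $k=\lceil\theta/\epsilon\rceil$. Take $\Sigma=\operatorname{diag}(1,\epsilon I_k)$ and $n=d=k+1$. Then $g(1)=\theta$, $g(\epsilon)=1/\theta$ and $\theta\le k\epsilon\le2\theta$. By (16), $\mathrm{Opt}_n\le3$.

For ridge regression, $h_1$ increases in $s_1$ and decreases in $s_2$. Exchanging the first two columns therefore shows that $\bar h_1\ge\bar h_2=\dots=\bar h_d$, where $\bar h_i=\mathbb Eh_i$. For every $N$ and $\lambda$, equation (10) gives
$$R_N(\lambda)\ge\theta\bar h_1^2+k\epsilon(1-\bar h_2)^2\ge\theta/2 .$$
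Letting $\theta\to\infty$ finishes the proof. ∎

**Proof of Theorem 5.** Let $r=1-\zeta$, $u=u(\lambda)=1-\lambda m(-\lambda)$ and $u_*=u(\lambda_S)$. With $\hat\Sigma=X^TX/n$, equation (9) becomes, after rescaling,
$$\mathrm{Opt}_n=r-\frac{r^2}{d}\,\mathbb E\operatorname{tr}\Big[\hat\Sigma\Big(\hat\Sigma+\frac{\sigma^2d}{n}I\Big)^{-1}\Big].$$
By the Marchenko–Pastur theorem, this converges to $\mathcal E^*=r-r^2u_*$.

The quadratic equation for $m$ is equivalent to $\lambda=1/u-1-\gamma+\gamma u$, with $0<u<\min\{1,1/\gamma\}$. Differentiating gives
$$m(-\lambda)-\lambda m'(-\lambda)=-\frac{du}{d\lambda}=\frac{u^2}{1-\gamma u^2}.$$
Thus (3) reads
$$\mathcal E_\lambda=r-(2r-1)u+(\lambda_S-\lambda)\frac{u^2}{1-\gamma u^2}.$$
Put $x=u/u_*$ and $\rho=\gamma u_*^2\in(0,1)$. Then $\lambda_S-\lambda=-(1-x)(1-\rho x)/(xu_*)$, and substitution gives
$$\mathcal E_\lambda-\mathcal E^*=u_*F_\rho(x),\qquad F_\rho(x)=(x-r)^2+\frac{\rho x^2(1-x)^2}{1-\rho x^2}.$$

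Every $x\in(0,1]$ is attained by some penalty, and every attainable $x>1$ has $F_\rho(x)\ge F_\rho(1)$. So the infimum over penalties is the minimum over $[0,1]$. This minimum is positive because $0<r<1$.

Both $F_\rho$ and $u_*/\mathcal E^*$ are nondecreasing in their parameters $\rho$ and $u_*$. Letting these parameters tend to $1$ gives
$$\frac{\inf_\lambda\mathcal E_\lambda}{\mathcal E^*}\le\frac1{r\zeta}\min_{0\le x\le1}\Big(r-2rx+\frac{2x^2}{1+x}\Big). \tag{18}$$
For $\gamma=1$ and $\sigma\to0$, both $u_*$ and $\rho$ do tend to $1$, and $F_\rho$ converges uniformly on $[0,1]$ by Dini's theorem. Hence the right side of (18) is the supremum.

The function in (18) is convex, with derivative $2\zeta-2(1+x)^{-2}$. Its minimum is $\zeta$ for $\zeta\le1/4$, and $(3\sqrt\zeta-1)(1-\sqrt\zeta)$ otherwise. This proves the stated formula.

The first branch is at most $4/3$. With $v=\sqrt\zeta$, the derivative of the second branch has the sign of $1-3v^2$. The maximum is therefore attained at $\zeta=1/3$, where it equals $6\sqrt3-9$. ∎
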